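# LEARNING PROBABILISTIC CONCEPTS FROM PARTIAL VECTORS. THE SAMPLE EXPONENT WHEN FEATURES ARE RARELY OBSERVED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic Boolean concepts that are unknown on a given set of $K$ vectors are studied. The distribution of the objects is arbitrary and unknown, and each feature of an example is observed independently with a known probability $\mu$. For accuracy $\varepsilon$, tolerance $\delta$ and level $\alpha$ at most $1/20$, the logarithm of the worst-case sample size is determined within a factor $1+o(1)$ as $\mu\to0$ and $\log_{1/\mu}K+\ln(1/(\varepsilon\delta))\to\infty$. For fixed $\varepsilon,\delta,\alpha$, the exponent of $K$ in this limit is $(2+o(1))/(\mu\ln(1/\mu))$, whereas known results on population recovery give $(2+o(1))/\mu$. Two examples illustrate the result.

## 1. Introduction

Alvarez, Benczúr, Castillo and Sarabia [3, Theorem 2] showed that their classes of probabilistic concepts are learnable exactly when the number $K$ of unknown values is polynomial in the number of features. Their model admits partial vectors, in which some features are hidden, but their sample bound is proved only for total vectors. The general theory of Kearns and Schapire [8], Simon [12] and Alon et al. [2], recently sharpened by Aiyer et al. [1], also assumes total vectors.

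Randomly hidden features have been studied under the name of population recovery by Dvir et al. [6], Wigderson and Yehudayoff [15], Moitra and Saks [10], and De, O'Donnell and Servedio [5]. The closest result is that of Polyanskiy, Suresh and Wu [11]. If each feature is seen with probability $\mu<1/2$, then $\zeta^{-2(1-\mu)/\mu}$ examples suffice to estimate the probability of one vector within $\zeta$, and this is optimal up to logarithmic factors. Applying their estimator to each unknown value learns the concept from order

$$\left(\frac{CK}{\varepsilon\delta}\right)^{2(1-\mu)/\mu}\ln\frac1\alpha \tag{1}$$

examples. We know of no better published bound for arbitrary distributions.

We show that for small $\mu$ the exponent of $K$ in (1) is too large by a factor asymptotic to $\ln(1/\mu)$. More precisely, for $\varepsilon,\delta,\alpha\le1/20$ the worst-case sample size is

$$\ln\frac1\alpha\cdot\exp\left[\frac{2+o(1)}{\mu}\ \inf_{\tau>0}\left(\ln\frac1{\varepsilon\delta}+\tau\,\frac{\ln K}{\ln(1/\mu)}\right)\coth\tau\right]$$

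when $\mu\to0$ and the infimum tends to infinity, at any relative speed. Only examples are counted, not running time. We do not determine the exact exponent at a fixed $\mu$, and we claim nothing new for total vectors.

## 2. Probabilistic view of learning from partial vectors

Let $\Omega=\{0,1\}^t$. A probabilistic concept is a function $p:\Omega\to[0,1]$. In [3] a class is specified by a partition of $\Omega$ into three sets: $p\in\{0,1\}$ on $\Omega_0$, $0<p<1$ on $\Omega_1$, and $p$ equals a known function on $\Omega_2$. We write $S=\Omega_0\cup\Omega_1$.

To generate an example, an object $z$ is drawn from an unknown distribution $m$ on $\Omega$. It is labelled $+$ with probability $p(z)$ and $-$ otherwise. Each feature is then kept with probability $\mu$ and otherwise replaced by $*$, independently of everything else. The learner receives the label and the resulting vector $z^*\in\Omega^*=\{0,1,*\}^t$.

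We write $E_z$ for expectation over $z^*$ given $z$, and put $m^+=mp$, $m^-=m(1-p)$. The distribution $m$ need not be concentrated on $S$. As in [3], the error of an estimate $q$ is

$$\operatorname{err}(q)=m\{x\in\Omega:\ |q(x)-p(x)|>\delta\}.$$

**Definition 1.** The sample size $N=N(K,\mu,\varepsilon,\delta,\alpha)$ is the least $n$ with the following property. For every $t$ and every class with $|S|\le K$, some learner, given $\mu$ and $n$ independent examples, achieves $\Pr[\operatorname{err}(q)\le\varepsilon]\ge1-\alpha$ for every $m$ and every $p$ in the class. A family of classes indexed by $t$ is *learnable* if a number of examples polynomial in $t,1/\varepsilon,1/\delta,1/\alpha$ suffices for it.

Learners may be randomized. They can therefore hide additional features, so $N$ is nonincreasing in $\mu$.

Throughout, $0<\varepsilon,\delta,\alpha\le1/20$. The output can always be placed in the class, as [3] requires: rounding $q$ to $\{0,1\}$ on $\Omega_0$ and clipping it to $[\delta,1-\delta]$ on $\Omega_1$ does not increase its error.

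For $\mu<1$ put

$$\kappa=\frac{\ln K}{\ln(1/\mu)},\qquad \eta=\ln\frac1{\varepsilon\delta},\qquad \Lambda=\Lambda(\kappa,\eta)=\inf_{\tau>0}(\eta+\tau\kappa)\coth\tau. \tag{2}$$

Since $\coth\tau\ge1$ and $\tau\coth\tau\ge1$, with limit $1$ at $\infty$ and at $0$ respectively,

$$\kappa+\eta\le\Lambda\le(\kappa+\eta)\coth1,\qquad \Lambda(\kappa,0)=\kappa,\qquad\Lambda(0,\eta)=\eta. \tag{3}$$

The function $\Lambda$ is continuous on the closed quadrant. It is upper semicontinuous as an infimum of linear functions, and lower semicontinuous because it is monotone and homogeneous.

The letters $C,c$ denote positive constants, which may change between occurrences and depend only on their subscripts.

## 3. Learning algorithm

Bound (1) makes the bias at each $x\in S$ of order $\varepsilon\delta/K$. We instead control the sum of the biases, using the fact that one object cannot resemble too many members of $S$ at once. In this section $\beta=\varepsilon\delta/256$.

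### 3.1. From weights to a concept

Suppose that functions $g_x:\Omega^*\to\mathbb R$, $x\in S$, satisfy

$$|g_x|\le G,\qquad \sum_{x\in S}\big|E_zg_x(z^*)-1[x=z]\big|\le2\beta\quad\text{for every }z\in\Omega. \tag{4}$$

Take a batch of $n_0=\lceil(KG/\beta)^2\rceil$ examples. Let $\hat m^\pm(x)$ be the sum of $g_x(z^*)$ over the examples labelled $\pm$, divided by $n_0$. On $S$ put

$$q=\frac{\hat m^+}{\hat m^++\hat m^-},$$

clipped to $[0,1]$, with $q=1/2$ if the denominator is not positive. Outside $S$ use the known values.

Let $e_x=|\hat m^+(x)-m^+(x)|+|\hat m^-(x)-m^-(x)|$. The absolute biases of the estimates sum to at most $2\beta$, and each estimate has standard deviation at most $\beta/K$. Hence $E\sum_xe_x\le4\beta$.

If $m(x)>0$ and $e_x\le\delta m(x)/2$, the denominator is at least $m(x)/2$. Moreover, at $x$,

$$|\hat m^+-p(\hat m^++\hat m^-)|=|(1-p)(\hat m^+-m^+)-p(\hat m^--m^-)|\le e_x,$$

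so $|q(x)-p(x)|\le\delta$. Thus $\operatorname{err}(q)\le(2/\delta)\sum_xe_x$, and Markov's inequality gives $\Pr[\operatorname{err}(q)>\varepsilon/4]\le1/8$.

The algorithm returns the pointwise median over $B$ independent batches, where $B$ is the least odd integer at least $32\ln(1/\alpha)$. By Hoeffding's inequality, with probability at least $1-\alpha$ fewer than $B/4$ batches have error above $\varepsilon/4$. In that event, wherever the median is wrong, at least $B/4$ of the remaining batches are wrong. The median then has error at most $\varepsilon$. Consequently

$$N\le33\ln(1/\alpha)\,\lceil(KG/\beta)^2\rceil. \tag{5}$$

### 3.2. Inversion of binomial sampling

If an object differs from $x$ in $n$ positions, the number $J$ of visible differences has distribution $\mathrm{Bin}(n,\mu)$. We call $\tilde Q$ an *inverse* of $Q$ if $E\tilde Q(J)=Q(n)$ for every $n\ge0$. Both inverses below rest on the identity

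$$E\binom Ji=\mu^i\binom ni. \tag{6}$$

The first is obtained by truncating an integral of Laguerre functions, a device familiar from quantum tomography with losses (see [4]).

**Theorem 1.** *Let $\tau>0$, let $w\ge0$ be an integer, and put $\lambda=(\ln(1/\beta)+2\tau w)\coth\tau$. There are functions $Q_0,\dots,Q_w$ on the nonnegative integers such that*

$$Q_\ell(n)=1[n=\ell]\quad(n\le w),\qquad |Q_\ell(n)|\le\frac\beta{n+1}\quad(n>w).$$

*Their inverses satisfy $\tilde Q_\ell(J)=0$ for $J<\ell$ and, for all $J$,*

$$|\tilde Q_\ell(J)|\le\exp\frac{\lambda+C_\tau\ln(\lambda+2)}{\mu}.$$

*Proof.* Let $L_n(y)=\sum_i\binom ni(-y)^i/i!$ and $\varphi_n(y)=e^{-y/2}L_n(y)$. We use the following classical facts [13, §5.1 and §7.21]. The $\varphi_n$ are orthonormal on $(0,\infty)$, and $|\varphi_n|\le1$ there. The operator $\mathcal D\varphi=-(y\varphi')'+y\varphi/4$ satisfies $\mathcal D\varphi_n=(n+\frac12)\varphi_n$. Finally,

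$$\sum_n\varphi_n(y)u^n=\frac1{1-u}\exp\left(-\frac y2\,\frac{1+u}{1-u}\right),\qquad |u|<1.$$

On $|u|=e^{-2\tau}$ the real part of $(1+u)/(1-u)$ is at least $\tanh\tau$. Cauchy's estimate, applied to this series and its derivative in $y$, gives

$$|\varphi_\ell(y)|+|\varphi_\ell'(y)|\le C_\tau e^{2\tau w-(y/2)\tanh\tau},\qquad \ell\le w. \tag{7}$$

Put $Y=2\lambda+B_\tau\ln(\lambda+2)$, with $B_\tau$ to be chosen. Let $\vartheta$ be a translate of a fixed smooth function with values in $[0,1]$, equal to $1$ for $y\le Y$ and to $0$ for $y\ge Y+1$. Define

$$h_\ell(J)=\int_0^\infty\vartheta(y)\varphi_\ell(y)e^{-y/2}L_J(y/\mu)\,dy.$$

Then $|h_\ell|\le(Y+1)e^{(Y+1)/(2\mu)}$. By (6), $EL_J(y/\mu)=L_n(y)$, so

$$Eh_\ell(J)=1[n=\ell]-\rho_{\ell n},\qquad \rho_{\ell n}=\int_0^\infty(1-\vartheta)\varphi_\ell\varphi_n\,dy.$$

The function $(1-\vartheta)\varphi_\ell$ vanishes near $0$ and decays exponentially. Integration by parts therefore gives

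$$(n+\tfrac12)\rho_{\ell n}=\int_0^\infty\varphi_n\,\mathcal D[(1-\vartheta)\varphi_\ell]\,dy,$$

where

$$\mathcal D[(1-\vartheta)\varphi_\ell]=(\ell+\tfrac12)(1-\vartheta)\varphi_\ell+(y\vartheta')'\varphi_\ell+2y\vartheta'\varphi_\ell'.$$

Using $|\varphi_n|\le1$, (7) and $e^{2\tau w-\lambda\tanh\tau}=\beta$, we obtain

$$(n+1)|\rho_{\ell n}|\le C_\tau(w+Y+1)\,\beta\,(\lambda+2)^{-(B_\tau/2)\tanh\tau}\le\frac\beta{2(w+1)}.$$

The last inequality holds for a sufficiently large $B_\tau$, because $w\le\lambda/2$.

The matrix $\rho=(\rho_{\ell n})_{0\le\ell,n\le w}$ thus has absolute row sums at most $1/2$, and $(\mathrm{Id}-\rho)^{-1}$ has absolute row sums at most $2$. Set

$$\tilde Q_\ell=\sum_{i\le w}\big((\mathrm{Id}-\rho)^{-1}\big)_{\ell i}\,h_i,\qquad Q_\ell(n)=E\tilde Q_\ell(J).$$

The assertions about $Q_\ell$ and the bound on $\tilde Q_\ell$ follow. The equations $Q_\ell(0)=\dots=Q_\ell(\ell-1)=0$ give successively $\tilde Q_\ell(0)=\dots=\tilde Q_\ell(\ell-1)=0$. ∎

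The second inverse is cheaper, but serves only a bounded range of $n$. It uses the standard combination of prescribed zeros with a Chebyshev polynomial $T_D$ (compare Kahn, Linial and Samorodnitsky [7]). For an integer $\sigma\ge2$ put

$$r=\lceil\ln(K/\beta)\rceil,\qquad M=r\sigma^2,\qquad D=\lceil r\sigma(3+2\ln\sigma)\rceil,$$

$$P(n)=\frac{T_D(1+(r-n)/M)}{T_D(1+\sigma^{-2})}\prod_{i=1}^r\left(1-\frac ni\right).$$

The denominator is at least $\frac12(1+\sqrt2/\sigma)^D\ge\frac12e^{D/\sigma}$. For integers $r<n\le M$ the numerator has modulus at most $1$, and the product has modulus $\binom{n-1}r\le(e\sigma^2)^r$. For $1\le n\le r$ the product vanishes. Hence

$$P(0)=1,\qquad |P(n)|\le2e^{-2r}\le\beta/K\quad(n=1,\dots,M). \tag{8}$$

Write $P(n)=\sum_{i\le d}c_i\binom ni$, where $d=D+r$. The $c_i$ are the forward differences of $P$ at $0$, so $|c_i|\le2^i$ for $i\le M$. By (6), the inverse is $\tilde P(J)=\sum_{i\le d}c_i\mu^{-i}\binom Ji$. Since

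$$\sum_{i\le d}\binom Mi\le\sigma^{2d}(1+\sigma^{-2})^M\le(e\sigma^2)^d,$$

we have

$$|\tilde P(J)|\le(2e\sigma^2/\mu)^d\qquad(0\le J\le M). \tag{9}$$

### 3.3. Estimates for partial sample vectors

Arrange $S$ in its prefix tree. Call a node *balanced* if each of the two next bits is taken by at least a fraction $\sigma^{-2}$ of the members of $S$ below it. At any other internal node, one bit is taken by a smaller fraction, possibly zero. Call that bit *rare* and the other *common*. Splitting candidates by majority and minority bits is also central to partial identification [15] and oracle identification [9].

The path of $x\in S$ divides its positions into balanced, rare and common ones. A balanced position multiplies the number of remaining candidates by at most $1-\sigma^{-2}$, and a rare one by less than $\sigma^{-2}$. Thus $x$ has at most $\sigma^2\ln K\le M$ balanced positions, and its number $\ell=\ell(x)$ of rare positions is at most

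$$w=\left\lfloor\frac{\ln K}{2\ln\sigma}\right\rfloor. \tag{10}$$

Apply Theorem 1 with this $w$. Let $I$ and $J$ count the balanced and the common positions, respectively, at which $z^*$ is visible and differs from $x$. Define

$$g_x(z^*)=1[z^*\text{ is visible and equals }x\text{ at every rare position}]\cdot\tilde P(I)\,\frac{\tilde Q_\ell(\ell+J)}{\binom{\ell+J}\ell}. \tag{11}$$

We now verify the bias condition in (4). Fix $z\in\Omega$. If $z$ differs from $x$ at a rare position of $x$, then $E_zg_x=0$. Otherwise, let $z$ differ from $x$ at $i$ balanced and $j$ common positions. The three groups of positions are hidden independently, and

$$\binom jJ\Big/\binom{\ell+J}\ell=\binom{\ell+j}{\ell+J}\Big/\binom{\ell+j}\ell.$$

The indicator in (11) has expectation $\mu^\ell$, and $\tilde Q_\ell$ vanishes below $\ell$. Therefore

$$E_zg_x=P(i)\,\frac{Q_\ell(\ell+j)}{\binom{\ell+j}\ell}. \tag{12}$$

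In particular, $E_xg_x=1$.

Call $x$ *compatible* with $z$ if they agree at all balanced and rare positions of $x$. By (8) and $|Q_\ell|\le1$, the incompatible vectors contribute at most $\beta$ to the sum in (4).

For the compatible vectors, fix $\theta\in[0,1]$ and walk down the tree at random. At a balanced node, or where the bit of $z$ is common, follow $z$. Where the bit of $z$ is rare, follow it with probability $\theta$ and take the common bit otherwise. Stop on leaving the tree.

The walk reaches a compatible $x$ with probability $\theta^\ell(1-\theta)^j$, where $\ell$ and $j$ depend on $x$. These probabilities sum to at most $1$. Integrating over $\theta$ gives

$$\sum_{x\text{ compatible}}\frac1{(\ell+j+1)\binom{\ell+j}\ell}\le1. \tag{13}$$

A compatible $x\ne z$ has $j\ge1$, so $|Q_\ell(\ell+j)|\le\beta/(\ell+j+1)$. By (12) and (13), these vectors also contribute at most $\beta$. Hence (4) holds with

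$$\ln G=\frac{\lambda+C_\tau\ln(\lambda+2)}\mu+d\ln\frac{2e\sigma^2}\mu. \tag{14}$$

## 4. Families of learnable concepts and their sample size

Write

$$\mathcal N=\frac\mu2\ln\frac N{\ln(1/\alpha)}.$$

We shall show that $\mathcal N/\Lambda\to1$ along every sequence of parameters with $\mu\to0$ and $\Lambda\to\infty$. By (3) and the continuity of $\Lambda$, we may pass to a subsequence on which

$$(\kappa/\Lambda,\ \eta/\Lambda)\to(\kappa_*,\eta_*),\qquad\Lambda(\kappa_*,\eta_*)=1. \tag{15}$$

### 4.1. Sufficient sample size

Choose $\sigma=\lfloor1/(\mu\ln^4(1/\mu))\rfloor$. Let $\mu_0$ be a small absolute constant such that $\sigma\ge\mu^{-1/2}\ge2$ for all $\mu\le\mu_0$. For such $\mu$, (10) gives

$$2w\le\kappa\left(1+C\,\frac{\ln\ln(1/\mu)}{\ln(1/\mu)}\right).$$

Also $\ln(1/\beta)=\eta+\ln256$ and $r\le C(\kappa+\eta)\ln(1/\mu)$. Therefore

$$\mu d\ln\frac{2e\sigma^2}\mu+\mu\ln\frac K\beta\le C\mu r\sigma\ln^2\frac1\mu\le C\,\frac{\kappa+\eta}{\ln(1/\mu)}.$$

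Substituting in (5) and (14), we obtain, for every $\tau>0$ and $\mu\le\mu_0$,

$$\mathcal N\le(\eta+\tau\kappa)\coth\tau+C_\tau\left[(\kappa+\eta)\frac{\ln\ln(1/\mu)}{\ln(1/\mu)}+\ln(\kappa+\eta)\right]. \tag{16}$$

Divide by $\Lambda$, pass to the limit in (15), and then take the infimum over $\tau$. This yields

$$\limsup\mathcal N/\Lambda\le1. \tag{17}$$

### 4.2. Necessary sample size

**Reduction to two concepts.** For $f:\Omega\to\mathbb R$ and a set $R$ of features, let $f_R$ be the marginal obtained by summing over the other features. For a strictly positive distribution $\omega$ put

$$\chi(f,\omega)=E_R\sum_{y\in\{0,1\}^R}\frac{f_R(y)^2}{\omega_R(y)},$$

where $R$ is the random set of visible features. This quantity is multiplicative under tensor products.

Suppose that $S\ne\Omega$ and

$$|S|\le K,\qquad\sum f=0,\qquad\|f\|_1=1,\qquad s:=\sum_{x\in S}|f(x)|\ge50\varepsilon\delta. \tag{18}$$

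We claim that

$$N\ge\frac{\varepsilon\ln(1/\alpha)}{2\chi(f,\omega)}. \tag{19}$$

Remove the zeros of $f$ from $S$ and choose $z_0\notin S$. Put $\nu=|f|1_S/s$ and $\theta=25\varepsilon\delta/s\le1/2$. Define two labelled distributions by

$$m_1^+=m_2^+=5\varepsilon\nu,\qquad m_{1,2}^-=\varepsilon\omega+\theta(|f|\pm f)+(1-6\varepsilon-\theta)1_{\{z_0\}}.$$

Their concepts $p_1,p_2$ vanish outside $S$ and lie in $(0,1)$ on $S$, so they belong to one class.

The set $S'=\{x\in S:\omega(x)\le2\nu(x)\}$ has $\nu(S')\ge1/2$. On $S'$ we have $m_1,m_2\le10\varepsilon\nu$ and $|m_1-m_2|=50\varepsilon\delta\nu$. Hence, on $S'$,

$$|p_1-p_2|=\frac{5\varepsilon\nu\,|m_1-m_2|}{m_1m_2}\ge\frac52\delta.$$

The two errors of any $q$ therefore sum to at least $5\varepsilon\nu(S')>2\varepsilon$. A successful learner thus distinguishes the two distributions, with each error probability at most $\alpha$.

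The $\chi^2$-divergence between the two laws of one example is at most $4\theta^2\chi(f,\omega)/\varepsilon\le\chi(f,\omega)/\varepsilon$. The Kullback–Leibler divergence $\mathrm{KL}$ is at most the $\chi^2$-divergence, and the two error probabilities of a test based on $n$ examples sum to at least $\frac12e^{-n\mathrm{KL}}$ [14, Section 2.4]. Since $\ln(1/(4\alpha))\ge\frac12\ln(1/\alpha)$, (19) follows.

**A generating function.** In the rest of this subsection $\lambda$ is a large perfect cube and $k=\lambda^{2/3}\ge9$. Let

$$F(u)=\left(\frac{1-u}2\right)^k\exp\left(-\lambda\,\frac{1+u}{1-u}\right)=\sum_{j\ge0}a_ju^j,\qquad A=\sum_j|a_j|.$$

Functions of this type underlie the lower bound for a single vector in [11], where the coefficient of interest is $a_0$. We also need to locate the mass of the other coefficients.

On the unit disc, $|F|\le1$ and $|F'|\le(k+\lambda)/2$. Parseval's identity and the Cauchy–Schwarz inequality give

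$$1=F(-1)\le A\le1+k+\lambda. \tag{20}$$

This bound does not use the relation between $k$ and $\lambda$. Also $\sum a_j=F(1)=0$. The fourth derivative of $F$ is bounded on the disc, so $\sum j^2|a_j|<\infty$.

Fix $\gamma>1$. We choose $\lambda$ according to the limit in (15).

*Case (a): $\eta_*=0$, so that $\kappa_*=1$.* Put $j_0=(\lambda+k)/2$, which is an integer. For $|\phi|<\pi$ and $T=\tan(\phi/2)$,

$$H(\phi):=e^{-\mathrm ij_0\phi}F(-e^{\mathrm i\phi})=e^{\mathrm i\lambda(T-\phi/2)}(1+T^2)^{-k/2}.$$

Differentiating twice gives

$$4H''=H\left[(\mathrm i\lambda T^2-kT)^2+(2\mathrm i\lambda T-k)(1+T^2)\right].$$

Since $(1+T^2)^{k/2}\ge(1+kT^2/4)^2$, we have $|T^nH|\le Ck^{-n/2}$ for $0\le n\le4$. Thus

$$|H''|\le C(\lambda^2/k^2+\lambda/\sqrt k+k)\le Ck.$$

By Parseval's identity, $\sum(j-j_0)^4a_j^2\le Ck^2$. The Cauchy–Schwarz inequality then gives $\sum|j-j_0||a_j|\le Ck$. As $A\ge1$, for large $\lambda$ we have

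$$\frac1A\sum_jj|a_j|<\frac{\gamma\lambda}2. \tag{21}$$

*Case (b): $\eta_*>0$.* We claim that for large $\lambda$

$$\frac1A\sum_{j\le\gamma\lambda\kappa_*/2}|a_j|>e^{-\gamma\lambda\eta_*}. \tag{22}$$

If $\kappa_*=0$, then $\eta_*=1$, and this follows from $a_0=2^{-k}e^{-\lambda}$ and (20).

Otherwise $0<\kappa_*<1$ by (3). Choose $\tau>0$ at which the derivative of $\tanh$ equals $\kappa_*$. Then choose $\xi>0$ with $\kappa_*+\xi\le\gamma\kappa_*$ and $\eta_*+\tau\xi<\gamma\eta_*$. We have

$$\sum_j|a_j|e^{-2\tau j}\ge F(-e^{-2\tau})\ge2^{-k}e^{-\lambda\tanh\tau}. \tag{23}$$

Cauchy's estimate gives $|a_j|\le e^{2\tau'j-\lambda\tanh\tau'}$ for every $\tau'>0$. For a small fixed $h>0$, use $\tau'=\tau-h$ when $2j>\lambda(\kappa_*+\xi)$, and $\tau'=\tau+h$ when $2j<\lambda(\kappa_*-\xi)$. Summing two geometric series shows that these ranges contribute at most

$$C_h\exp\left[-\lambda(\tanh\tau+h\xi-Ch^2)\right]$$

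to the left side of (23). For small $h$ and large $\lambda$ this is less than half the right side, because $k=o(\lambda)$.

In the remaining range, $e^{2\tau j}\ge e^{\tau\lambda(\kappa_*-\xi)}$. Moreover $\tanh\tau\le\eta_*+\tau\kappa_*$ by (15). Hence

$$\sum_{|2j-\lambda\kappa_*|\le\lambda\xi}|a_j|\ge2^{-k-1}e^{-\lambda(\eta_*+\tau\xi)}.$$

Together with (20), this proves (22).

From now on $\lambda$ is fixed so that (21) or (22) holds, and limits are taken along the sequence (15).

**One block of features.** Put $t_0=\lceil\mu^{-2}\ln(1/\mu)\rceil$. The scale $\mu^{-2}$ also appears in the lower bound of [5]. Throw $j$ balls independently and uniformly into $t_0$ cells, and let $U_j$ be the law of the indicator vector of the occupied cells. Define

$$f_0=\sum_ja_jU_j.$$

This function is symmetric and sums to zero. Let $\tilde a_i$ be its sum over the vectors with $i$ ones. For fixed $j$ the probability of a collision tends to zero, and $j$ balls occupy at most $j$ cells. Dominated convergence therefore gives

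$$\sum_i|\tilde a_i-a_i|\to0,\qquad\|f_0\|_1\to A,\qquad\sum_ii^n|\tilde a_i|\le\sum_jj^n|a_j|\quad(n=1,2). \tag{24}$$

Let $|R|=\mu't_0>0$. The number of balls falling in $R$ is $\mathrm{Bin}(j,\mu')$. Given that number, the occupancy of $R$ has a law independent of $j$. Thus $\|(f_0)_R\|_1$ is at most the sum of the absolute Taylor coefficients of

$$F(1-\mu'+\mu'v)=(\mu')^ke^{\lambda-\lambda/\mu'}\left(\frac{1-v}2\right)^k\exp\left(-\frac\lambda{\mu'}\,\frac{1+v}{1-v}\right).$$

By (20), with $\lambda/\mu'$ in place of $\lambda$, this sum is at most $C_\lambda e^{-\lambda/\mu'}$. For empty $R$ the marginal is zero.

Let $\omega_0$ be the law obtained by choosing a bias uniformly from $[0,1]$ and then drawing $t_0$ independent bits with that bias. Its marginal on $R$ is symmetric, and its number of ones is uniform on $\{0,\dots,|R|\}$. Since $(f_0)_R$ is also symmetric,

$$\chi(f_0,\omega_0)\le(t_0+1)E_R\|(f_0)_R\|_1^2\le C_\lambda(t_0+1)\left(e^{-2\lambda/(\gamma\mu)}+\Pr[|R|>\gamma\mu t_0]\right).$$

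By Chernoff's inequality, the last probability is at most $\exp(-c_\gamma\mu^{-1}\ln(1/\mu))$. Eventually, therefore,

$$\chi(f_0/\|f_0\|_1,\ \omega_0)\le e^{-2\lambda/(\gamma^2\mu)}. \tag{25}$$

**Many blocks.** Put

$$b=\left\lfloor\frac\Lambda{\gamma^2\lambda}\right\rfloor,\qquad t=bt_0,\qquad f=(f_0/\|f_0\|_1)^{\otimes b},\qquad\omega=\omega_0^{\otimes b}.$$

Note that $b\to\infty$, and that the blocks are independent under the distribution $|f|$.

In Case (a), let $S$ consist of the vectors with at most $W=b\gamma\lambda/2$ ones. Then $|S|\le(et/W)^W\le t_0^W$. By (21), (24) and Chebyshev's inequality, $\sum_S|f|\to1$, while $50\varepsilon\delta\le1/8$.

In Case (b), let $S$ consist of the vectors with at most $\gamma\lambda\kappa_*/2$ ones in every block. Then $|S|\le(t_0+1)^{b\gamma\lambda\kappa_*/2}$. By (22), (24) and (15), eventually

$$\sum_S|f|\ge e^{-b\gamma\lambda\eta_*}\ge e^{-\Lambda\eta_*/\gamma}\ge50e^{-\eta}=50\varepsilon\delta.$$

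In both cases, eventually $S\ne\Omega$ and

$$\ln|S|\le\frac{\Lambda\kappa_*}{2\gamma}\ln(t_0+1)=(1+o(1))\frac{\Lambda\kappa_*}\gamma\ln\frac1\mu\le\ln K.$$

So (18) holds. From (19), (25) and $\ln(1/\varepsilon)\le\Lambda$ we get

$$\mathcal N\ge\frac{b\lambda}{\gamma^2}-\frac\mu2\ln\frac2\varepsilon=(\gamma^{-4}-o(1))\Lambda.$$

Since $\gamma>1$ was arbitrary,

$$\liminf\mathcal N/\Lambda\ge1. \tag{26}$$

### 4.3. Multinomial and Poissonian cases

Inequalities (16), (17) and (26) lead to our main result.

**Theorem 2.** *Let $0<\varepsilon,\delta,\alpha\le1/20$, let each feature be observed independently with a known probability $\mu$, and let $\Lambda$ be given by (2).*

*(i) For every $\xi>0$ there are $\mu_\xi>0$ and $\Lambda_\xi$ such that, whenever $\mu\le\mu_\xi$ and $\Lambda\ge\Lambda_\xi$,*

$$e^{(2-\xi)\Lambda/\mu}\ln\frac1\alpha\ \le\ N\ \le\ e^{(2+\xi)\Lambda/\mu}\ln\frac1\alpha.$$

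*The lower bound holds for a class with $\Omega_0=\emptyset$, with $p=0$ on $\Omega_2$, and with at most $\Lambda\lceil\mu^{-2}\ln(1/\mu)\rceil$ features.*

*(ii) There is an absolute constant $C$ such that, for all $K\ge1$ and $0<\mu\le1/2$,*

$$N\le K^{C/(\mu\ln(1/\mu))}\,(\varepsilon\delta)^{-C/\mu}\ln\frac1\alpha.$$

*(iii) For each fixed $\mu\in(0,1]$, a family of classes is learnable if and only if $|\Omega_0|+|\Omega_1|$ is bounded by a polynomial in $t$.*

*Proof.* A failure of (i) would give a sequence with $\mu\to0$ and $\Lambda\to\infty$. It would have a subsequence satisfying (15), contrary to (17) or to the construction proving (26).

For $\mu\le\mu_0$, part (ii) is (16) with $\tau=1$. For larger $\mu$, use monotonicity and enlarge $C$.

Sufficiency in (iii) follows from (ii) and monotonicity. For necessity, let $m$ be uniform on $S$. Choose the values of $p$ independently and uniformly from $\{0,1\}$ on $\Omega_0$ and from $\{1/4,3/4\}$ on $\Omega_1$. With at most $|S|/2$ examples, even total ones, at least half of $S$ is unseen. Each unseen value is missed with probability at least $1/2$. The expected error is then at least $1/4>\varepsilon+\alpha$, so the learner cannot succeed. ∎

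For $\mu=1$, part (iii) is the theorem of [3]. For fixed $\mu<1$ it can also be deduced from [10] or [11]. The new assertions are (i) and (ii).

The theorem also holds for the Poissonian scheme of [3], with $N$ replaced by the duration $T$. A duration $T=2N(K,\mu,\varepsilon,\delta,\alpha/2)+8\ln(2/\alpha)$ supplies enough examples except with probability $e^{-T/8}\le\alpha/2$. In the proof of (19), the divergence $n\,\mathrm{KL}$ becomes $T\,\mathrm{KL}$.

## 5. Examples of application

**Example 1.** Fix $\varepsilon,\delta,\alpha\le1/20$. If $\mu\to0$ and $\ln K/\ln(1/\mu)\to\infty$, then $\Lambda\sim\kappa$, and Theorem 2 gives

$$N=K^{(2+o(1))/(\mu\ln(1/\mu))}.$$

Suppose, for instance, that patients are described by $t$ binary findings, each recorded with probability $\mu=(\ln t)^{-1/2}$. Suppose that the risk of a disease is unknown for

$$K=\left\lfloor\exp\left(a\sqrt{\ln t}\,\ln\ln t\right)\right\rfloor$$

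specified profiles, where $a>0$ is fixed. Bound (1) is $t^{(2a+o(1))\ln\ln t}$, which is not polynomial. The true worst-case sample size at this fixed accuracy is $t^{4a+o(1)}$. The class giving the lower bound uses only polylogarithmically many features, so it fits among the $t$ available ones.

**Example 2.** A single unknown value costs $e^{(2+o(1))\eta/\mu}$ examples as $\mu\to0$ and $\eta\to\infty$ with $\alpha$ fixed, in agreement with [11]. By Example 1, many values at fixed accuracy cost $e^{(2+o(1))\kappa/\mu}$. When both difficulties are present, the cost exceeds the product of these two.

Take $\kappa=\eta\to\infty$. The infimum in (2) is attained where $\sinh2\tau=2(1+\tau)$, that is, at $\tau\approx1.062$. This gives $\Lambda\approx2.62\,\eta$. Thus $\ln N$ is asymptotically about $5.24\,\eta/\mu$, while the product of the separate costs would give $4\eta/\mu$.

## References

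[1] **Aiyer S., Mansour Y., Moran S., Shao H. and Waknine T.**, Scale-sensitive shattering: learnability and evaluability at optimal scale, arXiv:2605.13684, 2026.

[2] **Alon N., Ben-David S., Cesa-Bianchi N. and Haussler D.**, Scale-sensitive dimensions, uniform convergence, and learnability, *Journal of the ACM*, **44** (1997), 615–631.

[3] **Alvarez E., Benczúr A., Castillo E. and Sarabia J.M.**, The problem of learning concepts. A probabilistic view, *Annales Univ. Sci. Budapest., Sect. Comp.*, **13** (1992), 179–194.

[4] **Aubry J.-M., Butucea C. and Meziani K.**, State estimation in quantum homodyne tomography with noisy data, *Inverse Problems*, **25** (2009), 015003.

[5] **De A., O'Donnell R. and Servedio R.A.**, Sharp bounds for population recovery, arXiv:1703.01474, 2017.

[6] **Dvir Z., Rao A., Wigderson A. and Yehudayoff A.**, Restriction access, *Proc. ITCS*, 2012, 19–33.

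[7] **Kahn J., Linial N. and Samorodnitsky A.**, Inclusion-exclusion: exact and approximate, *Combinatorica*, **16** (1996), 465–477.

[8] **Kearns M.J. and Schapire R.E.**, Efficient distribution-free learning of probabilistic concepts, *Journal of Computer and System Sciences*, **48** (1994), 464–497.

[9] **Kothari R.**, An optimal quantum algorithm for the oracle identification problem, *Proc. STACS*, 2014, 482–493.

[10] **Moitra A. and Saks M.**, A polynomial time algorithm for lossy population recovery, *Proc. FOCS*, 2013, 110–116.

[11] **Polyanskiy Y., Suresh A.T. and Wu Y.**, Sample complexity of population recovery, *Proc. COLT*, PMLR **65** (2017), 1589–1618.

[12] **Simon H.U.**, General bounds on the number of examples needed for learning probabilistic concepts, *Journal of Computer and System Sciences*, **52** (1996), 239–254.

[13] **Szegő G.**, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

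[14] **Tsybakov A.B.**, *Introduction to Nonparametric Estimation*, Springer, 2009.

[15] **Wigderson A. and Yehudayoff A.**, Population recovery and partial identification, *Machine Learning*, **102** (2016), 29–56.
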